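\documentclass[11pt]{article}
\usepackage{amsmath,latexsym,amssymb,dsfont}
\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Y{{\cal Y}}
\def\bX{\boldsymbol{X}}
\def\sign{\operatorname{sign}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}
\newenvironment{pf}{\par\noindent\small{\bf Proof.}}{\hfill{\scriptsize $\Box$}\par\medskip}
\def\EndExample{\hfill{\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}
\title{Rank-Based Model Selection under Auto-Calibration\\ and Ratios of Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Among auto-calibrated regression models, the Gini index is strictly consistent for the mean. We prove that a non-degenerate functional has a differentiable rank-based score with this property if and only if it is an increasing transform of a ratio of expectations. A weighted Gini index is then such a score. The result covers every statistic, of any sample size, that uses the predictions only through their ranks. For the mean, we characterize all consistent differentiable rank-based scores. For quantiles, and for expectiles other than the mean, every consistent rank statistic ignores the predictions.
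\end{abstract}

\section{Introduction}
W\"uthrich \cite{W} proved that the true conditional mean is the unique maximizer of the Gini index among the auto-calibrated regression functions; for binary responses see also Menon et al.~\cite{Menon}. This justifies a widespread procedure: first ensure calibration, then select the model with the best risk ranking. The same procedure would be useful for other targets, such as Value-at-Risk, expectiles or Expected Shortfall, and with other measures of ranking quality, such as the C-index. For which functionals, and with which rank-based scores, is it valid?

For classical scoring functions, such questions are the subject of elicitability theory; see Savage \cite{Savage}, Osband \cite{Osband}, Gneiting \cite{Gneiting} and Steinwart et al.~\cite{Steinwart}. We answer them for rank-based scores. Theorem \ref{main} shows that a non-degenerate functional admits a strictly consistent differentiable rank-based score precisely if it is an increasing transform of a ratio of two expectations. No continuity, measurability or elicitability of the functional is assumed, and the score need not have any particular form. Differentiability holds automatically for the expected value of any rank statistic. It follows that the mean is the only location-scale equivariant functional of this kind.

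We then describe the scores. For the mean, they are exactly those that are monotone in the Lorenz curve of the predictor (Theorem \ref{lorenz}). On two observations this leaves only the unnormalized Gini index, whereas the normalized empirical Gini index is inconsistent for every sample size $n\ge2$ once the response can take three values. For quantiles, and for expectiles other than the mean, every rank statistic that uses the ranks at all strictly prefers a wrong auto-calibrated regression function in some model (Theorem \ref{quantile}).

Earlier results concern scores of a prescribed form. Byrne \cite{Byrne} studies rank-sum scores for binary responses, and Delong--W\"uthrich \cite{DW} compare the Gini index with Bregman scores. Weighted Gini indices appear in Frees et al.~\cite{Frees} and Brauer--W\"uthrich \cite{BW}, and the sufficiency part of our theorem is a weighted version of \cite{W}. The closest antecedent of the necessity part lies in utility theory: by Fishburn \cite{Fishburn}, transitive skew-symmetric bilinear preferences are the weighted utilities of Chew \cite{Chew}. This essentially corresponds to statistics of two observations, where the score itself supplies the bilinear form. Ratios also arise as optimal rankers for pairwise losses in Uematsu--Lee \cite{UL}, and Calauz\`enes--Usunier \cite{CU} characterize the losses on a list of items that are minimized by sorting expected utilities. A general score comes with no bilinear form, and we use an exchange argument between neighboring risk classes instead.

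\medskip

{\bf Organization.} Section \ref{sec2} defines consistency under auto-calibration for general functionals. Section \ref{sec3} introduces rank-based scores and treats the weighted Gini index. Section \ref{sec4} proves the characterization of the functionals, and Section \ref{sec5} studies the scores. Section \ref{sec6} concludes.

\section{Consistent scoring under auto-calibration}\label{sec2}
A model is a pair $(Y,\bX)$ of a response and covariates. The response takes values in a space $\Y$ with measurable singletons; it may, for instance, consist of a claim and an exposure. Let ${\cal F}_0$ be the class of models in which $(Y,\bX)$ takes finitely many values. A real-valued functional $T$ of distributions on $\Y$ defines the true regression function $\mu^\dagger(\bX)=T(F_{Y|\bX})$. Following Kr\"uger--Ziegel \cite{KZ} and Gneiting--Resin \cite{GR}, a regression function $\widehat\mu$ is {\it auto-calibrated} if, a.s.,
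\[
\widehat\mu(\bX)=T\big(F_{Y|\widehat\mu(\bX)}\big).
\]
A {\it score} assigns a number $G(Y,Z)$ to the joint law of the response $Y$ and a real-valued predictor $Z$. It is {\it consistent for $T$ under auto-calibration} on a class ${\cal F}$ if
\begin{equation}\label{cons}
G\big(Y,\mu^\dagger(\bX)\big)\ge G\big(Y,\widehat\mu(\bX)\big)
\end{equation}
for all models in ${\cal F}$ and all auto-calibrated $\widehat\mu$. It is {\it strictly consistent} if, in addition, equality forces $\widehat\mu(\bX)=\mu^\dagger(\bX)$, a.s. From now on, consistency is always meant under auto-calibration, and on ${\cal F}_0$ unless stated otherwise. Necessary conditions for ${\cal F}_0$ are also necessary for every larger class.

Let $K$ be the cone of non-zero finite measures on $\Y$ with finite support. For $p\in K$ with total mass $|p|$ we set $T(p)=T(p/|p|)$. A function $f$ on $\Y$ is identified with the linear form $f(p)=\int f\,dp$.

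We call $T$ {\it non-degenerate} if every finite subset of $\Y$ is contained in a finite set $\Y_0$ such that $T$ takes at least three values on the distributions whose support is exactly $\Y_0$. On $\Y=\R$ this holds for the mean, the variance, quantiles, expectiles, Expected Shortfall and the smallest mode.

We call $T$ a {\it ratio functional} if
\begin{equation}\label{ratio}
T(p)=g\big(v(p)/w(p)\big)\qquad\text{for all }p\in K.
\end{equation}
Here $g$ is strictly increasing on a subset of $[-\infty,\infty]$, and $v,w:\Y\to\R$ are such that $w\ge0$ and $v$ is everywhere positive or everywhere negative on $\{w=0\}$. Examples are means, probabilities, exposure-weighted claim frequencies, and the exponential and Esscher premiums. Formula \eqref{ratio} implies
\begin{equation}\label{det}
\sign\big(T(p)-T(q)\big)=\sign\big(v(p)w(q)-v(q)w(p)\big)\qquad\text{for all }p,q\in K.
\end{equation}

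\begin{lemma}\label{unique}
If a non-constant $T$ satisfies \eqref{det}, then ${\rm span}(v,w)$ is two-dimensional, and it is determined by the ordering that $T$ induces on $K$.
\end{lemma}

\begin{pf}
Choose $p,q$ with $T(p)<T(q)$, and two distinct points $p_1,p_2$ strictly between $p$ and $q$. By \eqref{det}, the functions $f_i=w(p_i)v-v(p_i)w$, $i=1,2$, form a basis of ${\rm span}(v,w)$. Each $f_i$ takes both signs on $K$. Hence it is determined up to a factor by its zero set in $K$, which is $\{T=T(p_i)\}$.
\end{pf}

\section{Rank-based scores and Gini indices}\label{sec3}
The rank of a predictor $Z$ is $U_Z=(1-\xi)F_Z(Z-)+\xi F_Z(Z)$, for an independent $(0,1)$-uniform variable $\xi$. Thus, ties are broken at random, which corresponds to interpolating the cumulative accuracy profile linearly. A score is {\it rank-based} if it depends only on the law of $(Y,U_Z)$.

Suppose that $Y$ takes finitely many values and that $Z\in\{z_1<\dots<z_k\}$. We call the measures $a_j=\p[Y\in\cdot\,,Z=z_j]$ the {\it blocks} of $Z$; empty blocks $a_j=0$ are allowed. A rank-based score has the form $G(Y,Z)=\Phi(a_1,\dots,a_k)$, where
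\begin{equation}\label{split}
\Phi(\dots,\lambda a,(1-\lambda)a,\dots)=\Phi(\dots,a,\dots)\qquad\text{for }\lambda\in[0,1].
\end{equation}
We extend $\Phi$ to tuples of any positive total mass by normalizing them.

For $m\in K$, the tuples $(a_1,\dots,a_k)$ of non-negative measures with sum $m$ form a polytope. The score is {\it differentiable} if $\Phi$ is differentiable at every point of every such polytope. That is, at each tuple $(a_j)$ there are linear forms $\theta_j$ on the signed measures carried by the support of $m$ such that, for $(b_j)$ in the same polytope,
\[
\Phi(b_1,\dots,b_k)=\Phi(a_1,\dots,a_k)+\sum_j\theta_j(b_j-a_j)+o\Big(\sum_j\|b_j-a_j\|\Big).
\]
In statistical terms, the score has an influence function on finite models. Nothing is assumed about its dependence on the marginal law $m$ of $Y$.

\begin{example}[rank statistics]\normalfont
Let $S:\Y^n\to\R$ be any function. Sort $n$ i.i.d.~copies of $(Y,Z)$ by increasing prediction, breaking ties at random, and let $Y_{[1]},\dots,Y_{[n]}$ be the responses in this order. We call $S$ a {\it rank statistic} and set $G_S(Y,Z)=\E[S(Y_{[1]},\dots,Y_{[n]})]$. Here $\Phi=P/|m|^n$, with the polynomial
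\begin{equation}\label{poly}
P(a_1,\dots,a_k)=\sum_{n_1+\dots+n_k=n}\frac{n!}{n_1!\cdots n_k!}\int S\;d\big(a_1^{\otimes n_1}\otimes\dots\otimes a_k^{\otimes n_k}\big).
\end{equation}
Hence $G_S$ is always a differentiable rank-based score. So is every differentiable function of finitely many such scores, and this function may depend arbitrarily on $F_Y$. This includes the AUC, Kendall's $\tau$, Spearman's $\rho$, the C-index and the coefficient of monotone association of Walz et al.~\cite{Walz}.
\EndExample
\end{example}

For an independent copy $(Y',Z')$ of $(Y,Z)$, the (unnormalized) {\it weighted Gini index} is
\[
G^{v,w}(Y,Z)=\E\Big[\big(v(Y)w(Y')-v(Y')w(Y)\big)\sign(Z-Z')\Big].
\]
It is of the form $G_S$ with $n=2$, and it depends on the blocks only through the numbers $v(a_j)$ and $w(a_j)$. The machine learning version of the Gini index in \cite{W} equals $G^{{\rm id},1}/\E|Y-Y'|$. The next result is the weighted form of Theorem 4.5 in \cite{W}.

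\begin{prop}\label{suff}
The score $G^{v,w}$ is strictly consistent for the ratio functional \eqref{ratio}. If $T$ is given by \eqref{ratio} on all distributions that integrate $v$ and $w$, this holds on the class of all models with integrable $v(Y)$ and $w(Y)$.
\end{prop}

\begin{pf}
Let $Z=\widehat\mu(\bX)$ and $D=\E[v(Y)w(Y')-v(Y')w(Y)\,|\,\bX,\bX']$. By \eqref{det}, $D$ has the sign of $\mu^\dagger(\bX)-\mu^\dagger(\bX')$. Therefore $G^{v,w}(Y,Z)=\E[D\sign(Z-Z')]\le\E|D|$, and $\mu^\dagger$ attains this bound.

If $Z$ attains it, then $Z>Z'$ a.s.~on $\{\mu^\dagger(\bX)>\mu^\dagger(\bX')\}$. For every rational $r$, the laws of $Z$ on the event $\{\mu^\dagger(\bX)>r\}$ and on its complement are then mutually singular. Thus $\mu^\dagger(\bX)$ is a.s.~a function of $Z$. Given $Z$, the ratio $\E[v(Y)|\bX]/\E[w(Y)|\bX]$ is therefore constant, so it equals $\E[v(Y)|Z]/\E[w(Y)|Z]$. This gives $\mu^\dagger(\bX)=T(F_{Y|Z})$, which is $Z$ under auto-calibration.
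\end{pf}

\section{Auto-calibration and consistency of rank-based scores}\label{sec4}
For $p_1,\dots,p_l\in K$, consider the model in which $\p[Y\in\cdot\,,\bX=i]$ is $p_i$ divided by the total mass of the $p_j$. Let $\Psi(p_1,\dots,p_l)$ be the score of its true regression function. It is computed by adding up the $p_i$ with equal values of $T$, sorting the resulting blocks by $T$, and applying $\Phi$. The first statement below is the analogue of Osband's convexity condition \cite{Osband}.

\begin{lemma}\label{pool}
If a rank-based score is strictly consistent for $T$, then $T$ has convex level sets in $K$. If $T$ has convex level sets and the score is consistent, then
\begin{equation}\label{pooling}
\Psi(p_1,p_2,p_3,\dots,p_l)\ge\Psi(p_1+p_2,p_3,\dots,p_l).
\end{equation}
Under strict consistency, this inequality is strict whenever $T(p_1)\ne T(p_2)$.
\end{lemma}

\begin{pf}
Suppose $T(p_1)=T(p_2)\ne T(p_1+p_2)$. In the model $(p_1,p_2)$, the function $\mu^\dagger$ is constant, and $T(p_1+p_2)$ is a different, auto-calibrated constant. Both have the same score, which contradicts strict consistency.

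For \eqref{pooling}, predict $T(p_1+p_2)$ for $i=1,2$ and $T(p_i)$ for $i\ge3$. By convexity of the level sets, this regression function is auto-calibrated. Its score is the right-hand side, and it differs from $\mu^\dagger$ if $T(p_1)\ne T(p_2)$.
\end{pf}

{\it Up to and including Proposition \ref{finite}, we assume that $G$ is a differentiable rank-based score that is strictly consistent for $T$.} We first linearize \eqref{pooling}.

\begin{lemma}\label{linear}
Let $a_1,\dots,a_k\in K$ have values $t_j=T(a_j)$ with $-\infty=t_0<t_1<\dots<t_k<t_{k+1}=\infty$. Let $E_j$ be a linear space of signed measures carried by the support of $a_j$, such that $T(a_j+e)=t_j$ for all small $e\in E_j$. There are a derivative $(\theta_1,\dots,\theta_k)$ of $\Phi$ at $(a_1,\dots,a_k)$ and linear forms $\gamma_0,\dots,\gamma_k$ such that
\begin{equation}\label{touch}
\gamma_{j-1}(a_j)=\theta_j(a_j)=\gamma_j(a_j)\qquad\text{for }1\le j\le k,
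\end{equation}
and such that the following function is convex on $K\cap(E_1+\dots+E_k)$:
\[
h(p)=\begin{cases}\theta_j(p)&\text{if }T(p)=t_j,\\ \gamma_j(p)&\text{if }t_j<T(p)<t_{j+1}.\end{cases}
\]
\end{lemma}

\begin{pf}
Take a derivative of $\Phi$ at the padded tuple $(0,0,a_1,0,0,\dots,0,0,a_k,0,0)$. Let $\theta_j$ be the form belonging to $a_j$; these forms are a derivative at $(a_1,\dots,a_k)$. By \eqref{split}, moving a small point mass from some $a_i$ into either of two adjacent empty blocks gives the same score. So the two forms in the $j$-th gap coincide, and we call them $\gamma_j$. Moving $\varepsilon a_j$ from $a_j$ into an adjacent empty block does not change the score, which gives \eqref{touch}.

Let $p,q\in K\cap\sum_jE_j$, and write $p+q=\sum_je_j$ with $e_j\in E_j$. For small $\varepsilon>0$, the measure $a_j^\varepsilon=a_j-\varepsilon e_j$ has value $t_j$. After merging and sorting, each of the following two families is a perturbation of the padded tuple with the same sum. Hence
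\begin{align*}
\Psi(\varepsilon p,\varepsilon q,a_1^\varepsilon,\dots,a_k^\varepsilon)&=\Phi(a_1,\dots,a_k)+\varepsilon\Big(h(p)+h(q)-\sum_j\theta_j(e_j)\Big)+o(\varepsilon),\\
\Psi(\varepsilon(p+q),a_1^\varepsilon,\dots,a_k^\varepsilon)&=\Phi(a_1,\dots,a_k)+\varepsilon\Big(h(p+q)-\sum_j\theta_j(e_j)\Big)+o(\varepsilon).
\end{align*}
By \eqref{pooling}, $h$ is subadditive. It is also positively homogeneous, and thus convex.
\end{pf}

The next two lemmas derive the regularity of $T$ from the existence of the score.

\begin{lemma}\label{line}
The functional $T$ is monotone on every closed segment $J\subset K$. Either it is strictly monotone on $J$, or it takes at most two values on the relative interior of $J$.
\end{lemma}

\begin{pf}
We first prove the following claim for $p,q\in J$ with $T(p)<T(q)$.

\smallskip
\noindent$(*)$ {\it If $T$ takes a value in $(T(p),T(q))$ somewhere on $J$, then $T(p)<T(c)<T(q)$ for every $c$ strictly between $p$ and $q$.}
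\smallskip

Write $c=a+b$ with $a=(1-\lambda)p$ and $b=\lambda q$. The function $f(\tau)=\Psi((1-\tau)a,(1-\tau)b,\tau c)$, with empty blocks omitted, is differentiable on $[0,1]$, because the sum and the ordering of the blocks do not depend on $\tau$. Lemma \ref{pool} gives $f(0)>f(1)$, so $f'(\tau)<0$ for some $\tau\in(0,1)$. Apply Lemma \ref{linear} to the merged and sorted blocks at this $\tau$. Let $E_j$ be the span of those of $a,b,c$ that have value $t_j$; this choice is admissible because level sets are convex. Then $h$ is convex on $J$. It is not affine on $[p,q]$, since $h(c)-h(a)-h(b)=f'(\tau)<0$.

Suppose that $T(c)\notin(T(p),T(q))$. The blocks with values $T(p)$ and $T(q)$ are then adjacent; let $\gamma$ be the form of the gap between them. These blocks are positive multiples of points $p',q'\in[p,q]$. We claim that $h$ is not affine on $[p',q']$. If $T(c)\notin\{T(p),T(q)\}$, then $[p',q']=[p,q]$. If $T(c)=T(q)$, then $p'=p$, the point $q'$ lies strictly between $c$ and $q$, and $h$ is affine on $[c,q]$. So $h$ cannot also be affine on the overlapping segment $[p,q']$. The case $T(c)=T(p)$ is symmetric.

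By \eqref{touch}, the convex function $h-\gamma$ vanishes at $p'$ and $q'$. As it does not vanish identically between them, it has no third zero on $J$. But any point of $J$ with value in $(T(p),T(q))$ would be a third zero. This proves $(*)$.

The level sets of $T$ in $J$ are intervals, so the lemma holds if $T$ takes at most two values on $J$. If a value $r$ has two further values on the same side of it, then its level set is a single point. Otherwise, one point of level $r$ would lie strictly between another one and a point carrying the more distant of the two values, against $(*)$. If there are exactly three values, the smallest and the largest are thus taken only once. They are taken at the endpoints, since the remaining level set is an interval, and the lemma holds again.

If there are at least four values, the same observation shows that $T$ is injective on $J$. Call two points neighbors if no value of $T$ on $J$ lies strictly between theirs. Each point has at most two neighbors. Identify $J$ with $[0,1]$, and let $0<x<y<z\le1$. Choose $u<x$ that is not a neighbor of $y$ or $z$. By $(*)$, $T(y)$ lies between $T(u)$ and $T(z)$, and $T(x)$ lies between $T(u)$ and $T(y)$. Hence $T(y)$ lies between $T(x)$ and $T(z)$. So $T$ is strictly monotone on $(0,1]$, by symmetry on $[0,1)$, and therefore on $J$.
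\end{pf}

Now fix a finite set $\Y_0\subset\Y$. Let $K_0\subset\R^{\Y_0}$ consist of the elements of $K$ carried by $\Y_0$, and let $C=(0,\infty)^{\Y_0}$ be its interior. We assume that $T$ takes at least three values on $C$. As in the elicitability theory of \cite{Osband,Steinwart}, we describe level sets by hyperplanes.

\begin{lemma}\label{leaves}
For each $t\in T(C)$ there is a non-zero linear form $V_t$ such that, for $p\in C$,
\[
V_t(p)<0~\Rightarrow~T(p)<t\qquad\text{and}\qquad V_t(p)>0~\Rightarrow~T(p)>t.
\]
Set $H_t=\ker V_t$, and call $L_t=C\cap H_t$ a leaf. The leaves partition $C$. For two different leaves, all values of $T$ on one of them lie below all values on the other. The functional $T$ is constant on all but countably many leaves.
\end{lemma}

\begin{pf}
All sets in this proof are subsets of $C$. By Lemma \ref{line}, the sets $\{T<t\}$, $\{T\le t\}$ and their complements are convex cones. We use two elementary facts. First, if $C$ is the disjoint union of two non-empty convex cones $A$ and $B$, there is a separating linear form $V$ with $\emptyset\ne\{V<0\}\subset A$ and $\emptyset\ne\{V>0\}\subset B$. Second, if two non-zero linear forms $V,V'$ have a common zero in $C$ and $\{V<0<V'\}=\emptyset$, then $V'$ is a positive multiple of $V$.

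We show that no level set has an interior point. Suppose that one contains an open ball, and let $q\in C$ have a different value. For $p$ in the ball, extend the segment $[p,q]$ slightly beyond $q$. On this segment $T$ is not strictly monotone, so by Lemma \ref{line} it equals $T(q)$ just beyond $q$. The convex level set of $q$ thus contains segments from $q$ in an open set of directions. Hence every level set has an interior point.

Choose values $r<s<t$ in $T(C)$. A segment joining interior points of the levels $r$ and $t$ carries only these two values, by Lemma \ref{line}. It therefore contains a point in the closure of both levels. Let $V$ separate $\{T\le r\}$ from $\{T>r\}$, and let $V'$ separate $\{T<t\}$ from $\{T\ge t\}$. Both forms vanish at that point, and $\{V<0<V'\}=\emptyset$, so they are positively proportional. The level $s$ is contained in $\{V'\le0\le V\}$, hence in a hyperplane. This is a contradiction.

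Now let $t\in T(C)$. Both $\{T<t\}$ and $\{T>t\}$ are non-empty, as otherwise the first fact would give the level $t$ an interior point. Let $V$ separate $\{T<t\}$ from $\{T\ge t\}$, and let $V'$ separate $\{T\le t\}$ from $\{T>t\}$. The set $\{V<0<V'\}$ is empty. So is $\{V'<0<V\}$, being an open subset of the level $t$. Hence $V'$ vanishes at the zeros of $V$ in $C$, and the two forms are positively proportional. We take $V_t=V$.

The leaf $L_t$ contains the level $t$, so the leaves cover $C$. For $s<t$ we have $\{V_s<0<V_t\}=\emptyset$, so leaves that meet coincide. If $L\ne L'$ are leaves and $t\in T(L')$, then $L'=L_t$, and the convex set $L$ lies on one side of $H_t$. Thus $T(L)$ lies strictly on one side of each point of $T(L')$, and vice versa. The convex hulls of the sets $T(L)$ are therefore disjoint intervals, and only countably many of them have positive length.
\end{pf}

We call $t$ and $L_t$ {\it regular} if $T$ is constant on $L_t$. The regular leaves have a dense union in $C$. The following lemma is the key step: neighboring blocks may exchange mass without changing the score, provided that both keep their value of $T$.

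\begin{lemma}\label{exchange}
Let $t_1<\dots<t_k$ be regular, $k\ge2$, and let $a_j\in L_{t_j}$. Let $b_1,\dots,b_k$ be non-negative measures on $\Y_0$, and set $e_j=\sum_{i\le j}(b_i-a_i)$. If $e_k=0$ and $e_j\in H_{t_j}\cap H_{t_{j+1}}$ for $1\le j<k$, then $\Phi(a_1,\dots,a_k)=\Phi(b_1,\dots,b_k)$.
\end{lemma}

\begin{pf}
For $\tau\in[0,1)$, the block $a_j+\tau(b_j-a_j)$ lies in $L_{t_j}$. Apply Lemma \ref{linear} to these blocks with $E_j=H_{t_j}$. These hyperplanes span $\R^{\Y_0}$, so $h$ is convex on the open set $C$, and hence continuous there.

A point $p\in L_{t_j}$ satisfies $V_{t_{j+1}}(p)<0$. It is thus a limit of points with $V_{t_j}>0>V_{t_{j+1}}$, and at such points $h=\gamma_j$. Therefore $\theta_j=\gamma_j$ on $L_{t_j}$, and so on $H_{t_j}$. In the same way, $\theta_{j+1}=\gamma_j$ on $H_{t_{j+1}}$. The derivative of the score in $\tau$ is $\sum_{j<k}(\theta_j-\theta_{j+1})(e_j)=0$. Continuity at $\tau=1$ completes the proof.
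\end{pf}

\begin{prop}\label{finite}
There are functions $v$ and $w>0$ on $\Y_0$ and a strictly increasing $g$ such that \eqref{ratio} holds on $K_0$. Moreover,
\begin{equation}\label{reduce}
\Phi(a_1,\dots,a_k)=\Phi(b_1,\dots,b_k)
\end{equation}
for any two tuples in $K_0$ that have the same sum $m\in C$ and satisfy $T(a_1)\le\dots\le T(a_k)$, $v(a_j)=v(b_j)$ and $w(a_j)=w(b_j)$ for all $j$.
\end{prop}

\begin{pf}
{\it Step 1: the forms $V_t$ with regular $t$ span a two-dimensional space $W$.}
Any two of them are linearly independent. Suppose that $V_r,V_s,V_t$ are linearly independent for some regular $r<s<t$. Choose $a\in L_r$ and $b\in L_t$, scaled so that $c=a+b\in L_s$. By independence, there is a vector $e$ with $V_r(e)=V_s(e)=0$ and $V_t(e)=V_t(c)$. Then
\[
e\in H_r\cap H_s,\qquad e-c\in H_s\cap H_t,\qquad e-a\in H_r\cap H_t.
\]
For small $\varepsilon>0$, two applications of Lemma \ref{exchange} give
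\begin{align*}
\Phi\big((1-\varepsilon)a,\,\varepsilon c,\,(1-\varepsilon)b\big)
&=\Phi\big((1-\varepsilon)a+\varepsilon e,\;0,\;(1-\varepsilon)b+\varepsilon(c-e)\big)\\
&=\Phi\big(a+\varepsilon(e-a),\;b-\varepsilon(e-a)\big)~=~\Phi(a,b).
\end{align*}
The left-hand side arises from the right-hand side by pooling $\varepsilon a$ and $\varepsilon b$. By Lemma \ref{pool} it is strictly smaller, a contradiction.

\smallskip
{\it Step 2: a ratio orders the leaves.}
No point of $C$ is annihilated by $W$, since different leaves are disjoint. As $C$ is open and convex, some $w\in W$ is positive on $C$. Fix any such $w$ and complete it to a basis $(v,w)$. Write $\pi(p)=(v(p),w(p))$, and $R(p)=v(p)/w(p)$ if $w(p)>0$.

Each regular leaf is a level set of $R$ in $C$, and the corresponding values are dense in the open interval $R(C)$. Any other leaf is convex and avoids these values, so it is a level set of $R$, too. A segment between two leaves crosses all leaves with intermediate $R$. By Lemmas \ref{line} and \ref{leaves} we obtain, after replacing $v$ by $-v$ if necessary,
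\begin{equation}\label{order}
R(p)<R(q)\quad\Longrightarrow\quad T(p)<T(q)
\end{equation}
for $p,q\in C$. This extends to all $p,q\in K_0$ with $w(p),w(q)>0$. Indeed, choose $c\in C$ with $R(p)<R(c)<R(q)$. Then $T$ is strictly increasing on the segments $(p,c]\subset C$ and $[c,q)\subset C$, and it is monotone on their closures.

\smallskip
{\it Step 3: \eqref{reduce} holds if both tuples have sum $m\in C$, $\pi(a_j)=\pi(b_j)$, $w(a_j)>0$ and $R(a_1)\le\dots\le R(a_k)$.}
We may assume $k\ge2$. Choose $e$ with $\pi(e)=(1,0)$, and non-zero numbers $\rho_1<\dots<\rho_k$ with $\sum_jw(a_j)\rho_j=0$. For $\varepsilon\in(0,1)$ and $\eta>0$ set
\[
a_j'=(1-\varepsilon)a_j+w(a_j)\Big(\frac{\varepsilon\,m}{w(m)}+\eta\rho_je\Big),
\]
and define $b_j'$ from $b_j$ in the same way. Both new tuples have sum $m$, and their blocks lie in $C$ for small $\eta$. The ratios $R(a_j')=(1-\varepsilon)R(a_j)+\varepsilon R(m)+\eta\rho_j$ increase strictly in $j$, and they belong to regular leaves for all but countably many small $\eta$. The differences $b_j'-a_j'$ lie in $\ker\pi$, hence in every $H_t$. So Lemma \ref{exchange} applies to the new tuples. Let $\eta\to0$, and then $\varepsilon\to0$.

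\smallskip
{\it Step 4: equal ratios give equal values.}
Suppose that $a,b\in K_0$ satisfy $w(a),w(b)>0$, $R(a)=R(b)$ and $T(a)<T(b)$. Choose $c\in C$ with $R(c)\ne R(a)$, say $R(c)>R(a)$; in the other case, $c$ comes first in the tuples below. With $\lambda=w(a)/w(a+b)$, \eqref{order}, Step 3 and \eqref{split} give
\[
\Psi(a,b,c)=\Phi(a,b,c)=\Phi\big(\lambda(a+b),(1-\lambda)(a+b),c\big)=\Psi(a+b,c).
\]
This contradicts Lemma \ref{pool}.

\smallskip
{\it Step 5: $w$ can be chosen positive on $\Y_0$.}
Suppose that $\pi(p)=0$ for some $p\in K_0$. Choose $q\in C$ with $T(q)\ne T(p)$, and set $m=p+q$. For $\delta\in(0,1)$, Step 3 gives
\[
\Phi\big(p+\delta q,(1-\delta)q\big)=\Phi\big(\delta m,(1-\delta)m\big)=\Phi(m).
\]
Letting $\delta\to0$ yields $\Phi(p,q)=\Phi(m)$, and in the same way $\Phi(q,p)=\Phi(m)$. This again contradicts Lemma \ref{pool}. So the convex hull of the finitely many points $(v(y),w(y))$ misses the origin, and some element of $W$ is positive on $\Y_0$. Steps 2--4 with this element as $w$ prove both statements.
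\end{pf}

\begin{theo}\label{main}
For a non-degenerate functional $T$, the following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] Some differentiable rank-based score is strictly consistent for $T$ under auto-calibration.
\item[{\rm(ii)}] For some sample size $n$ and some rank statistic $S$, the score $G_S$ is strictly consistent for $T$ under auto-calibration.
\item[{\rm(iii)}] Some weighted Gini index $G^{v,w}$ is strictly consistent for $T$ under auto-calibration.
\item[{\rm(iv)}] $T$ is a ratio functional \eqref{ratio}.
\end{itemize}
\end{theo}

\begin{pf}
Section \ref{sec3} gives (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). Assume (i). Call a finite set admissible if $T$ takes at least three values on the distributions with exactly this support. Proposition \ref{finite} provides a pair of functions on each admissible set. Fix one such set $\Y_*$, with pair $(v,w)$.

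Let $\Y_1\supset\Y_*$ be admissible, with pair $(v_1,w_1)$. By Lemma \ref{unique}, restriction to $\Y_*$ maps ${\rm span}(v_1,w_1)$ isomorphically onto ${\rm span}(v,w)$. So $(v,w)$ has a unique extension to a basis of ${\rm span}(v_1,w_1)$. The change of basis has a positive determinant, because both pairs satisfy \eqref{det} on $\Y_*$. Hence the extension satisfies \eqref{det} on $\Y_1$. By Lemma \ref{unique} and uniqueness, the extensions to nested admissible sets agree. Every finite set lies in an admissible one, so we obtain functions $v,w$ on $\Y$ that satisfy \eqref{det} and $(v(p),w(p))\ne(0,0)$ on all of $K$.

The points $(v(p),w(p))$, $p\in K$, form a convex cone in $\R^2$ without the origin. After a rotation, which preserves \eqref{det}, we have $w\ge0$. On $\{w=0\}$ the function $v$ has a constant non-zero sign, as otherwise the cone would contain the origin. Now \eqref{det} says that $T$ is a strictly increasing function of $v/w$.
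\end{pf}

\begin{cor}\label{mean}
Let $\Y=\R$, and let $T$ be non-degenerate with $T(F_{cY+d})=c\,T(F_Y)+d$ for all $c>0$ and $d\in\R$. If a differentiable rank-based score is strictly consistent for $T$, then $T$ is the mean on $K$. In particular, no such score exists for quantiles, for Expected Shortfall, for the smallest mode, or for expectiles other than the mean.
\end{cor}

\begin{pf}
By Theorem \ref{main} and Lemma \ref{unique}, the space $W={\rm span}(v,w)$ is invariant under $f\mapsto f(c\,\cdot+d)$. Let $M_d$ be the shift by $d$ on $W$. Conjugation by a dilation shows that $M_d$ is similar to $M_{kd}=M_d^k$ for every integer $k\ge1$. The finite set of eigenvalues of the invertible map $M_d$ is thus mapped onto itself by every power. So these eigenvalues are roots of unity, and they all equal $1$.

The commuting unipotent maps $M_d$ have a common non-zero fixed vector, which must be a constant function. Hence $W={\rm span}(f,1)$, where $f(y+d)-f(y)$ does not depend on $y$. Therefore $f-f(0)$ is additive, and $T$ is a strictly monotone function of $\E[f(Y)]$. Equivariance gives $T(\delta_y)=y$. So $f$ is monotone, hence affine, and $T$ is the mean.
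\end{pf}

\begin{rems}\label{sharp}\normalfont
\begin{itemize}
\item Differentiability cannot be dropped in (i). Let $\sigma(y,z)$ be a positively oriented scoring function that is strictly consistent for $T$ in the classical sense. Then $\E[\sigma(Y,T(F_{Y|Z}))]$ is rank-based; up to a term depending on $F_Y$, it is the discrimination component in \cite{GR}. It equals $\E[\sigma(Y,Z)]$ for auto-calibrated $Z$, including $Z=\mu^\dagger(\bX)$, so it is strictly consistent under auto-calibration. For a quantile, Corollary \ref{mean} shows that this score is not differentiable, and that no rank statistic estimates it without bias.
\item Some non-degeneracy is needed. Let $\Y=\{0,1\}$ and $T(p)=\mathds{1}_{\{p(\{1\})>0\}}$, which is not a ratio functional. An auto-calibrated $\widehat\mu$ satisfies $\{\widehat\mu=0\}\subset\{\mu^\dagger=0\}$ and has $G^{{\rm id},1}=2\,\E[Y]\,\p[\widehat\mu(\bX)=0]$. So the Gini index is strictly consistent for this $T$.
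\end{itemize}
\end{rems}

\section{Lorenz curves and finite samples}\label{sec5}
We turn from the functionals to the scores, and we no longer require strictness. For the mean, the next theorem plays the role of Savage's characterization \cite{Savage}. We call $(Y,Z)$ a {\it calibrated pair} if it takes finitely many values and $\E[Y|Z]=Z$. The convex order is denoted by $\le_{\rm cx}$.

\begin{theo}\label{lorenz}
Let $\Y\subset\R$. A differentiable rank-based score $G$ is consistent for the mean if and only if
\begin{equation}\label{cx}
G(Y_1,Z_1)\le G(Y_2,Z_2)
\end{equation}
for all calibrated pairs with $F_{Y_1}=F_{Y_2}$ and $Z_1\le_{\rm cx}Z_2$. It is strictly consistent if and only if, in addition, \eqref{cx} is strict whenever $F_{Z_1}\ne F_{Z_2}$.
\end{theo}

\begin{pf}
An auto-calibrated $\widehat\mu$ satisfies $\widehat\mu(\bX)=\E[\mu^\dagger(\bX)|\widehat\mu(\bX)]$, and $\mu^\dagger$ is auto-calibrated. So $\widehat\mu(\bX)\le_{\rm cx}\mu^\dagger(\bX)$, and the variances differ unless the two agree a.s.; see Lemma 4.1 in \cite{W}. This proves sufficiency.

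Let $G$ be consistent, and let $\Y_0$ be the support of $F_{Y_1}$. We may assume that it has at least two points. The score $G+G^{{\rm id},1}$ is strictly consistent. By Proposition \ref{finite} and Lemma \ref{unique}, it satisfies \eqref{reduce} with $(v,w)=({\rm id},1)$. The same holds for $G^{{\rm id},1}$, and hence for $G$. The blocks of a calibrated pair have mass $\p[Z=z_j]$ and first moment $z_j\p[Z=z_j]$. Thus, on calibrated pairs, $G$ depends only on $F_Y$ and $F_Z$.

By Strassen's theorem \cite{Strassen}, $Z_1\le_{\rm cx}Z_2$ implies that there is a variable $\widetilde Z$ with the law of $Z_1$ and $\E[Z_2|\widetilde Z]=\widetilde Z$. Choose it conditionally independent of $Y_2$, given $Z_2$. For the response $Y_2$ and the covariates $(Z_2,\widetilde Z)$, the true regression function is $Z_2$, and $\widetilde Z$ is auto-calibrated. Therefore
\[
G(Y_1,Z_1)=G(Y_2,\widetilde Z)\le G(Y_2,Z_2).
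\]
Under strict consistency, equality forces $\widetilde Z=Z_2$, a.s.
\end{pf}

Hence, for a given law of a non-negative response, such a score sees a calibrated predictor only through its Lorenz curve. For rank statistics, the restriction takes an explicit form.

\begin{prop}\label{swap}
Let $G_S$ be consistent for a non-constant ratio functional \eqref{ratio}. Fix two adjacent positions and the remaining $n-2$ arguments of $S$. There is a constant $\kappa$ such that, for all $y,y'\in\Y$,
\begin{equation}\label{swapeq}
S(\dots,y,y',\dots)-S(\dots,y',y,\dots)=\kappa\,\big(v(y')w(y)-v(y)w(y')\big).
\end{equation}
\end{prop}

\begin{pf}
Let $\Y_0$ be a finite set that contains the fixed arguments and on which $T$ is non-constant, and write $\pi=(v,w)$. Applying Proposition \ref{finite} and Lemma \ref{unique} to $G_S+G^{v,w}$, we see that the polynomial \eqref{poly} satisfies
\[
P(a_1+e_1,\dots,a_n+e_n)=P(a_1,\dots,a_n)
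\]
for $(a_j)$ in a non-empty open set and all small $e_j\in\ker\pi$ with $\sum_je_j=0$. Being a polynomial identity, this holds for all signed measures $a_j$ and all $e_j\in\ker\pi$ with sum zero. For $e\in\ker\pi$ it gives
\[
P(\dots,e,a,\dots)=P(\dots,0,a+e,\dots)=P(\dots,a+e,0,\dots)=P(\dots,a,e,\dots).
\]
Compare the terms that are linear in each of the $n$ blocks, and take point masses for the other blocks. This shows that the skew-symmetric bilinear form with the left-hand side of \eqref{swapeq} as its kernel vanishes if one argument lies in $\ker\pi$. It therefore factors through $\pi$, and is a multiple of the determinant. One pair $(y,y')$ with non-zero determinant fixes $\kappa$, so $\kappa$ does not change when $\Y_0$ is enlarged.
\end{pf}

\begin{example}[Gini index and C-index]\normalfont
Let $\Y\subset\R$. For $n=2$ and the mean, \eqref{swapeq} says that $S(y,y')$ is a multiple of $y'-y$ plus a symmetric function. So, up to a non-negative factor and a term that ignores the predictor, the unnormalized Gini index is the only consistent rank statistic of two observations.

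Kendall's $\tau$ has the kernel $\sign(y'-y)$. On four points this matrix has determinant $1$, while the right-hand side of \eqref{swapeq} has rank at most two. If $|\Y|\ge4$, Theorem \ref{main} thus shows that Kendall's $\tau$ is not strictly consistent for any non-degenerate functional. The same holds for the C-index, which differs from it by a normalization depending on $F_Y$.

With linearly interpolated curves, see \cite{BW}, the normalized empirical Gini index is
\[
S(y_1,\dots,y_n)=\frac{\sum_i(2i-n-1)\,y_i}{\sum_{i<j}|y_i-y_j|},\qquad\text{with }0/0=0.
\]
For every $y'>y$ we have $S(y,y',y,\dots,y)-S(y',y,y,\dots,y)=2/(n-1)$, which is not proportional to $y'-y$. If $|\Y|\ge3$, then for every $n\ge2$ there is a model in which a wrong auto-calibrated regression function has a strictly larger expected empirical Gini index than the true mean. This happens for i.i.d.~data, in contrast to the binary case; see Theorem 2 in \cite{Byrne}.
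\EndExample
\end{example}

For quantiles and expectiles, even the weak inequality \eqref{cons} leaves only trivial statistics.

\begin{theo}\label{quantile}
Let $\Y\subset\R$ be infinite and $\alpha\in(0,1)$. Let $T$ be the lower $\alpha$-quantile, or the $\alpha$-expectile with $\alpha\ne1/2$. Then $G_S$ is consistent for $T$ if and only if $S$ is symmetric, that is, if and only if the statistic does not depend on the predictions.
\end{theo}

\begin{pf}
Only necessity needs a proof. We have $T(p)>t$ if and only if $V_t(p)>0$, where now
\[
V_t(y)=(\alpha-1)+\mathds{1}_{\{y>t\}}\qquad\text{or}\qquad V_t(y)=(1-\alpha)(y-t)+(2\alpha-1)(y-t)_+,
\]
respectively. So the sets $\{T>t\}$, $\{T\le t\}$ and the level sets are convex, and \eqref{pooling} holds.

Fix $1\le i<n$ and $\Y_0=\{y_1<\dots<y_{n+3}\}\subset\Y$, with open cone $C$. Choose thresholds $t_0<y_1<t_1<\dots<y_{n+3}<t_{n+3}$. Take $a_j\in C$ close to $\delta_{y_j}$ for $j<i$, and close to $\delta_{y_{j+3}}$ for $i+2\le j\le n$. Their values of $T$ increase strictly; those with $j<i$ lie below $t_i$, and the others above $t_{i+4}$. Insert two blocks at the positions $i$ and $i+1$. By \eqref{poly},
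\[
P(\dots,\varepsilon p,\varepsilon q,\dots)-P(\dots,\varepsilon(p+q),0,\dots)=\varepsilon^2\omega(p,q)+O(\varepsilon^3).
\]
The form $\omega$ is skew-symmetric and bilinear, because
\[
\tfrac12p^{\otimes2}+p\otimes q+\tfrac12q^{\otimes2}-\tfrac12(p+q)^{\otimes2}=\tfrac12(p\otimes q-q\otimes p),
\]
and it is a polynomial in the $a_j$. By \eqref{pooling}, $\omega(p,q)\ge0$ whenever $t_i<T(p)<T(q)\le t_{i+4}$.

Let $t\in\{t_{i+1},t_{i+2},t_{i+3}\}$ and $p,q\in C\cap\ker V_t$. At both points we have $V_{t_i}>0>V_{t_{i+4}}$. Perturbing $p$ into $\{V_t<0\}$ and $q$ into $\{V_t>0\}$ gives $\omega(p,q)\ge0$ in the limit. By skew-symmetry, $\omega$ vanishes on $\ker V_t\times\ker V_t$.

These three forms $V_t$ are linearly independent. Indeed, in a vanishing linear combination, evaluation at $y_1$ and $y_2$ shows that the affine parts cancel. Evaluation at $y_{i+2},y_{i+3},y_{i+4}$ then shows successively that the coefficients vanish. Complete the three forms to a basis of linear forms. Any two vectors of the dual basis lie together in one of the three kernels. Hence $\omega=0$.

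This holds for an open set of blocks $a_j$, so it holds identically. The part of $\omega$ that is linear in each $a_j$ is
\[
\frac{n!}{2}\int S\;d\big(a_1\otimes\dots\otimes a_{i-1}\otimes(p\otimes q-q\otimes p)\otimes a_{i+2}\otimes\dots\otimes a_n\big).
\]
Thus $S$ is invariant on $\Y_0^n$ under exchanging the positions $i$ and $i+1$. Since $i$ and $\Y_0$ were arbitrary, $S$ is symmetric.
\end{pf}

This failure is not caused by ties or discreteness. Let $\Y=\R$, let $S$ be continuous and not symmetric, and take a model in ${\cal F}_0$ that violates \eqref{cons}. Add $\varepsilon\xi$ to the response and to both regression functions, where $\xi$ is a new independent uniform covariate. For small $\varepsilon>0$, the first regression function remains the true one and the second remains auto-calibrated. Their scores converge to the original ones as $\varepsilon\to0$. So the violation persists for continuously distributed responses and predictors, as considered in \cite{W}.

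\section{Conclusions}\label{sec6}
Selecting among auto-calibrated models by a differentiable rank-based score can be made strictly consistent for ratios of expectations, up to an increasing transformation, and for no other non-degenerate functional. Whenever any such score works, a weighted Gini index works as well. In particular, using more observations or a more elaborate rank statistic does not enlarge the class of targets. Value-at-Risk and expectiles other than the mean have no analogue of the Gini index in this sense. For them, strictly consistent model selection has to use the values of the predictions, or a non-differentiable score such as the one in Remarks \ref{sharp}.

\end{document}
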